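# Power Grid AC-based State Estimation: Nonlinearity Generically Saves a Stealthy Attacker at Most Two Sensors

Claude

*Autonomous unpublished manuscript*

***Abstract*—The security index of a grid quantity is the least number of sensors that must be falsified to alter its estimate without detection. The AC measurement equations can have solutions far from the true state, so an index computed from the Jacobian might greatly overstate security. This study shows that it overstates security by at most two sensors, and that the constant two is optimal. The result holds for every connected topology without parallel lines or transformers, and for every placement of noiseless, nonduplicated voltage magnitude, power flow and power injection sensors. The line shunts are arbitrary and may be zero, while the complex series admittances and the true state must avoid a set of measure zero. Under the same assumptions, we determine the exact AC index of every power sensor in a fully measured grid with at least five buses. It is given by a cut formula and is computable in polynomial time. For a flow sensor, it equals twice the DC index minus one, two or three. Genericity cannot be dropped: on lossless networks, the gap between the nonlinear and linearized indices is unbounded.**

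***Index Terms*—State estimation, false data injection attack, security index, spurious solutions, minimum cut, semialgebraic geometry**

## I. Introduction

Grid operators infer bus voltages from sensor readings by state estimation (SE), and reject readings that fit no state. A false data injection attack (FDIA) defeats this check by replacing some readings with those of another state [2]. The number of readings that must be replaced is a standard measure of vulnerability [3].

In the DC model, this number is the sparsity of a vector in a known subspace. In the AC model, the untouched sensors may determine the state locally and still admit a second, distant solution. Jin, Lavaei and Johansson [1] point to such spurious solutions as a basic reason why sparse AC attacks exist and may be more harmful than DC attacks. This study determines how many sensors those solutions can save.

### A. Related Work

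The security index was introduced for the DC model in [3]. Hendrickx et al. [4] proved that it is NP-hard in general and reduces to a minimum cut under full measurement. Zhao, Goldsmith and Poor [5] used generic line parameters to find the sparsest unobservable power injection attacks, also in the DC model.

For the AC model, Hug and Giampapa [6] identified sets of sensors that suffice for an attack. Sparser attacks are found by a penalized semidefinite relaxation in [1], whose performance bounds compare objective values and do not bound the index from below. A mixed-integer nonlinear formulation is given in [7]. Xu et al. [8] give conditions for sparse error correction from nonlinear measurements, and Li et al. [9] describe the consistent branch measurements near a regular state. Zhu and Giannakis [10] relate error correction to a *measurement distance*, and pose the problem of bounding it for the AC model. We know of no earlier result that fixes the AC index up to an additive constant for arbitrary sensor placements.

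Our proof starts from an idea of Connelly [11] in rigidity theory: a generic configuration shares its equilibrium stresses with every configuration that has the same measurements. See [12], [13] for developments, and [14] for a theorem that derives global rigidity from redundant local rigidity. Here the sensors share parameters, and the target is one quantity of a state that may be unobservable. The dimension count in Appendix A handles these features.

### B. Contributions

For the model of Sec. II, with generic series admittances and a generic true state, the contributions are as follows:

- A structure theorem for all spurious states, which limits the affected sensors that an attacker can leave untouched (Theorem 1);
- The sharp bounds $\alpha_j^{\rm lin}-2\le\alpha_j\le\alpha_j^{\rm lin}$ between the AC index $\alpha_j$ and its linearization, for every target $j$ and every sensor placement (Theorem 2);
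- An exact formula and a polynomial-time algorithm for the indices of power sensors in fully measured grids with at least five buses (Theorem 3).

### C. Organization

Sec. II presents the model and the indices. Sec. III states the results, Sec. IV gives examples, and Sec. V concludes. The main proofs are in the appendices.

### D. Notations

The imaginary unit is $\mathrm i$, and $\bar x$ is the conjugate of $x$. The number of nonzero entries of a vector is $\|\cdot\|_0$. Dimensions, and ranks of Jacobians, are taken over $\mathbb R$. A line is *pendant* if one of its end buses has degree one.

## II. Security indices of AC-based state estimation

### A. Power system modeling

The grid is a connected simple graph $(\mathcal N,\mathcal L)$ with $n_b\ge2$ buses and $n_l$ lines. For a line $\{s,t\}$, let $a_{st}=a_{ts}$ be the conjugate of its series admittance, and let $\eta_{st}$ be the conjugate of its shunt admittance at $s$. At a state $\mathbf x\in\mathbb C^{n_b}$, the power entering the line at $s$ is

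$$S_{st}(\mathbf x)=p_{st}+\mathrm iq_{st}=a_{st}\,x_s\overline{(x_s-x_t)}+\eta_{st}|x_s|^2. \tag{1}$$

The injections are $p_s=\sum_tp_{st}$ and $q_s=\sum_tq_{st}$. Taking $\eta=0$ gives the shunt-free model analyzed in [1].

Let $\mathcal Q$ be the list of all quantities $|x_s|^2,p_s,q_s,p_{st},q_{st}$, and write $f_j$ for quantity $j$. A *sensor placement* is any subset $\mathcal M\subseteq\mathcal Q$. The true state is $\mathbf v$. For $\mathcal H\subseteq\mathcal Q$, let $\mathbf f_{\mathcal H}=(f_j)_{j\in\mathcal H}$, and let $\mathbf J_{\mathcal H}$ be its Jacobian at $\mathbf v$.

**Definition 1** (Genericity). *A statement holds generically if, for every graph and every fixed $\eta$, it holds for all $(\mathbf v,\mathbf a)\in\mathbb C^{n_b}\times\mathbb C^{n_l}$ outside a semialgebraic set of measure zero.*

In particular, we may assume that all $v_k$ and $a_{st}$ are nonzero and that every $\mathbf J_{\mathcal H}$ has its maximal rank. No genericity is imposed on the state chosen by the attacker.

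### B. FDIA framework

As in [1], the attacker knows the grid and its state, and stealth is defined without noise. Thus, a stealthy attack is a vector $\mathbf f_{\mathcal M}(\tilde{\mathbf v})-\mathbf f_{\mathcal M}(\mathbf v)$ for some spurious state $\tilde{\mathbf v}\in\mathbb C^{n_b}$.

**Definition 2** (Security indices). *For a target $j\in\mathcal Q$, metered or not, let*

$$\alpha_j=\min\{\|\mathbf f_{\mathcal M}(\tilde{\mathbf v})-\mathbf f_{\mathcal M}(\mathbf v)\|_0:\ f_j(\tilde{\mathbf v})\ne f_j(\mathbf v)\},$$

$$\alpha_j^{\rm lin}=\min\{\|\mathbf J_{\mathcal M}\mathbf u\|_0:\ \mathbf J_j\mathbf u\ne0\}.$$

**Lemma 1** (Gradual attacks). *Generically, whenever $\mathbf J_{\mathcal H}\mathbf u=0$, there is a smooth curve through $\mathbf v$ with tangent $\mathbf u$ on which $\mathbf f_{\mathcal H}$ is constant. Hence $\alpha_j\le\alpha_j^{\rm lin}$.*

*Proof.* The map $\mathbf f_{\mathcal H}$ has constant rank near $\mathbf v$, so its level set is a manifold with tangent space $\ker\mathbf J_{\mathcal H}$. If $\mathbf J_j\mathbf u\ne0$, then $f_j$ changes along the curve. □

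## III. Exact analysis of the FDIA problem

### A. Structure of spurious states

Fix any $\tilde{\mathbf v}$ and put $c_k=\tilde v_k/v_k$. Let $\mathcal B=\{k:|c_k|\ne1\}$ and $\beta=|\mathcal B|$. A line $\{s,t\}$ is *unchanged* if $c_s=c_t$ and $|c_s|=1$, and is *changed* otherwise.

Deleting the changed lines splits the grid into $m$ connected *zones*. Each bus of $\mathcal B$ is a zone by itself, and every other zone is rotated by a common phase. Each changed line joins two different zones.

Let $\mathcal U$ consist of the vectors $\mathbf u$ that are arbitrary on $\mathcal B$ and satisfy $u_k=\mathrm i\vartheta_Kv_k$, with $\vartheta_K\in\mathbb R$, on every other zone $K$. Then $\dim\mathcal U=m+\beta$. By (1), $\mathcal U$ is exactly the space of directions that preserve, to first order, the magnitudes outside $\mathcal B$ and the flows on unchanged lines.

Let $\mathcal H=\{j\in\mathcal Q:f_j(\tilde{\mathbf v})=f_j(\mathbf v)\}$ be the set of *held* quantities. A *pair* on the line $\{s,t\}$ is a set $\{p_{st},p_s\}$ or $\{q_{st},q_s\}$, where $s$ is either end. For a pair $T$, let $\boldsymbol\chi_T\in\mathbb R^{\mathcal H}$ be the indicator vector of $T\cap\mathcal H$.

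**Theorem 1.** *Generically, every $\tilde{\mathbf v}\in\mathbb C^{n_b}$ satisfies*

$$\mathbf J_{\mathcal H}\,\mathcal U=\operatorname{span}\{\boldsymbol\chi_T:\ T\text{ is a pair on a changed line}\}. \tag{2}$$

*In particular, this span has dimension at most $m+\beta-1$.*

*Proof.* See Appendix A. □

Thus, the readings that an attacker preserves around changed lines are independent, apart from the sums that define the injections. Each independent reading uses one degree of freedom of the zones.

### B. Performance bounds for linearization

**Theorem 2.** *Generically, whenever $f_j(\tilde{\mathbf v})\ne f_j(\mathbf v)$, there are a pair $T$ and a direction $\mathbf u$ with $\mathbf J_{\mathcal H\setminus T}\mathbf u=0$ and $\mathbf J_j\mathbf u\ne0$. Consequently, for every placement $\mathcal M$ and every target $j$,*

$$\alpha_j^{\rm lin}-2\le\alpha_j\le\alpha_j^{\rm lin}. \tag{3}$$

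*Proof.* See Appendix B. □

By Lemma 1, an attacker who can alter the target at all can also alter it gradually, after compromising at most two more sensors at a single bus.

Let $D=\min_j\alpha_j$ and $D^{\rm lin}=\min_j\alpha_j^{\rm lin}$. Since $\mathbf f_{\mathcal Q}$ determines the state up to a common phase, $D$ is the least number of readings in which a different state can differ from $\mathbf v$. This is the measurement distance of [10], with one state fixed at $\mathbf v$.

**Corollary 1.** *Generically, the following statements hold.*

1. *$D^{\rm lin}-2\le D\le D^{\rm lin}$. If at most $k$ readings are corrupted and $2k<D^{\rm lin}-2$, then $\mathbf v$ is the only state, up to phase, that fits all but $k$ readings. If $2k\ge D^{\rm lin}$, this fails for some such corruption.*
2. *Let $\mathcal P$ be a set of protected sensors. If $\mathbf J_j$ lies in the row space of $\mathbf J_{\mathcal P\setminus T}$ for each of the $4n_l$ pairs $T$, then no stealthy attack that avoids $\mathcal P$ alters $f_j$.*

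*Proof.* See Appendix B. □

### C. Fully measured grids

For $U\subset\mathcal N$, let $\delta U$ be the set of lines with exactly one end in $U$, and let $\partial U$ be the set of all end buses of these lines. Put $\epsilon(U)=1$ if some bus meets exactly one line of $\delta U$, and $\epsilon(U)=0$ otherwise. Define

$$\kappa(U)=4|\delta U|+2|\partial U|,\qquad \varphi(U)=\kappa(U)-1-\epsilon(U).$$

For a flow sensor $j$, let $\mathcal L_j$ consist of its line. For an injection sensor, let $\mathcal L_j$ consist of the lines at its bus.

**Theorem 3.** *Let $\mathcal M=\mathcal Q$ and $n_b\ge5$. Generically, the following holds for every flow or injection sensor $j$. If $\mathcal L_j$ contains a pendant line, then $\alpha_j=5$ and $\alpha_j^{\rm lin}=7$. Otherwise,*

$$\alpha_j=\min\{\varphi(U):\ \delta U\cap\mathcal L_j\ne\emptyset\}, \tag{4}$$

*and an optimal attack rotates the voltages of a minimizing set $U$ by a common angle. Such a set can be found with at most $|\mathcal L_j|(4n_l+1)$ maximum flow computations.*

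*Proof.* See Appendix C. □

The pendant case shows that the constant in (3) is optimal. Under full measurement, the DC index of a flow sensor is the minimum of $\kappa(U)/2$ over cuts containing its line [4, Prop. 1]. Its AC index is therefore twice its DC index minus one or two, or minus three on a pendant line.

### D. Discussions of theoretical results

An operator may reject implausible states, such as those with very low voltages. Restricting $\tilde{\mathbf v}$ to any set that contains a neighborhood of $\mathbf v$ gives an index between $\alpha_j$ and $\alpha_j^{\rm lin}$. Such a filter can limit the size of the estimation error, but it raises the index by at most two.

The results do not cover transformers, parallel lines, duplicated sensors, phasor measurements or noise. They give no guarantee on special families such as exactly lossless lines or states with exact zero injections. For a general placement, Theorem 2 reduces the problem to a sparsest-vector problem for one Jacobian, for which we claim no efficient algorithm.

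## IV. Examples

Table I evaluates Theorem 3 on four networks with at least five buses. It shows that all three differences from twice the DC index occur.

TABLE I: Indices of a flow sensor under full measurement.

| Line | DC index | Generic AC index |
|---|---|---|
| Pendant line | 4 | 5 |
| Bridge that is not pendant | 4 | 6 |
| Line of a ring | 7 | 12 |
| Line of a $K_{2,2}$ joining two copies of $K_6$ | 12 | 23 |

The next example shows that Theorem 2 needs genericity. Take a complete graph with $\eta=0$ and lossless lines $a_{st}=\mathrm ib_{st}$, where $b_{st}>0$. Assume $\Im(v_s\bar v_t)\ne0$ for all $s\ne t$. Meter all magnitudes, all reactive flows, and the target $p_{12}$. The state $\bar{\mathbf v}$ changes only the target, so $\alpha_j=1$.

Now let $u_k=(\rho_k+\mathrm i\vartheta_k)v_k$ change $p_{12}$ to first order. Suppose $\rho_1\ne0$. Since $q_{1k}-q_{k1}=b_{1k}(|v_1|^2-|v_k|^2)$, one of $|v_k|^2,q_{1k},q_{k1}$ changes for each $k\ne1$. The case $\rho_2\ne0$ is symmetric. If $\rho_1=\rho_2=0$, then $\vartheta_1\ne\vartheta_2$, so one of $|v_k|^2,q_{1k},q_{2k}$ changes for each $k\ge3$, in addition to $p_{12}$. Hence $\alpha_j^{\rm lin}\ge n_b-1$.

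## V. Conclusion

For generic series admittances and states in model (1), distant solutions of the AC equations save a stealthy attacker at most two sensors, whatever the topology and the placement. Under full measurement and with at least five buses, the sparsest attack on a power sensor can be found exactly by minimum cuts. Extensions to transformers, zero-injection buses and noisy detection thresholds remain open.

## Appendix A: Proof of Theorem 1

We use the following standard facts [15], [16].

- Projections of semialgebraic sets are semialgebraic. A semialgebraic set of positive measure has interior points.
- A surjective semialgebraic map has a semialgebraic section.
- A semialgebraic map on an open set is Nash, that is, semialgebraic and real analytic, on a smaller open set. The constant rank theorem holds for Nash maps.
- If all fibers of a surjective semialgebraic map $A\to B$ have dimension at most $d$, then $\dim A\le\dim B+d$. Equality holds if they all have dimension $d$.

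### A. Reduction to stresses

A *stress* is a vector $\boldsymbol\omega\in\mathbb R^{\mathcal H}$ with $\boldsymbol\omega^\top\mathbf J_{\mathcal H}=0$. Extend it by zero to $\mathcal Q$ and put

$$\lambda_{st}=(\omega_{p_{st}}+\omega_{p_s})-\mathrm i(\omega_{q_{st}}+\omega_{q_s}).$$

Define the Hermitian matrix $\boldsymbol\Omega$ by

$$\mathbf x^*\boldsymbol\Omega\mathbf x=\sum_j\omega_jf_j(\mathbf x)=\sum_s\omega_{|x_s|^2}|x_s|^2+\sum_s\sum_t\Re\big(\lambda_{st}S_{st}(\mathbf x)\big).$$

Its entries on the lines and on the diagonal are

$$-2\Omega_{st}=a_{st}\lambda_{ts}+\overline{a_{st}\lambda_{st}},\qquad \Omega_{ss}=\omega_{|x_s|^2}+\sum_t\Re\big(\lambda_{st}(a_{st}+\eta_{st})\big). \tag{5}$$

**Proposition 1.** *Generically, for every $\tilde{\mathbf v}$ and every stress of its held set, $\lambda_{st}=\lambda_{ts}=0$ on every changed line.*

We first deduce Theorem 1. For $\mathbf u\in\mathcal U$, we have

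$$\mathbf J_{\mathcal H}\mathbf u=\sum\Big[(\mathbf J_{p_{st}}\mathbf u)\,\boldsymbol\chi_{\{p_{st},p_s\}}+(\mathbf J_{q_{st}}\mathbf u)\,\boldsymbol\chi_{\{q_{st},q_s\}}\Big],$$

where the sum runs over both orientations of all changed lines. This gives one inclusion in (2).

Conversely, Proposition 1 says that each $\boldsymbol\chi_T$ in (2) is orthogonal to all stresses. Hence $\boldsymbol\chi_T=\mathbf J_{\mathcal H}\mathbf u$ for some $\mathbf u$. The magnitudes outside $\mathcal B$ and the flows on unchanged lines belong to $\mathcal H\setminus T$, so $\mathbf u\in\mathcal U$. The dimension bound follows from $\mathrm i\mathbf v\in\mathcal U\cap\ker\mathbf J_{\mathcal H}$.

The rest of this appendix proves Proposition 1 by contradiction.

### B. A family of counterexamples

Suppose that the proposition fails on a set of positive measure. Then it fails on an open set of points $\xi=(\mathbf v,\mathbf a)$, with one held set $\mathcal H$, one line, and a Nash choice of $\tilde{\mathbf v}(\xi)$. We may assume that $\mathbf J_{\mathcal H}$ has maximal rank there.

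Differentiate $\mathbf f_{\mathcal H}(\tilde{\mathbf v}(\xi))=\mathbf f_{\mathcal H}(\mathbf v)$ in $\mathbf v$. The range of the Jacobian at $\mathbf v$ is contained in the range at $\tilde{\mathbf v}$, so by maximality the two ranges are equal.

Fix a point $\xi^0=(\mathbf v^0,\mathbf a^0)$. The map $(\mathbf x,\mathbf a)\mapsto(\mathbf f_{\mathcal H}(\mathbf x),\mathbf a)$ has the same constant rank near $\xi^0$ and near $(\tilde{\mathbf v}(\xi^0),\mathbf a^0)$. It maps small neighborhoods of these points submersively onto manifolds of equal dimension. By continuity of $\tilde{\mathbf v}$, the first manifold lies locally in the second, so they coincide locally.

Consequently, there is a local Nash *diffeomorphism* $(\mathbf v,\mathbf a)\mapsto(\mathbf w,\mathbf a)$ with $\mathbf w(\xi^0)=\tilde{\mathbf v}(\xi^0)$ and

$$\mathbf f_{\mathcal H}(\mathbf w)=\mathbf f_{\mathcal H}(\mathbf v). \tag{6}$$

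Extend the offending stress at $\xi^0$ to a Nash family of stresses $\boldsymbol\omega(\xi)$. From now on, "changed" refers to $\mathbf w$. Call a line *live* if it is changed and $(\lambda_{st},\lambda_{ts})\ne(0,0)$. The offending line remains live near $\xi^0$.

Put $z_k=(v_k,w_k)\in\mathbb C^2$, and use the nondegenerate Hermitian form $\langle z,z'\rangle=z^{(2)}\overline{z'^{(2)}}-z^{(1)}\overline{z'^{(1)}}$. Define

$$X_k=\langle z_k,z_k\rangle,\qquad\Delta_{st}=\langle z_s,z_s-z_t\rangle .$$

Then $S_{st}(\mathbf w)-S_{st}(\mathbf v)=a_{st}\Delta_{st}+\eta_{st}X_s$. Direct expansion gives

$$\begin{aligned}\Delta_{st}+\Delta_{ts}&=|w_s-w_t|^2-|v_s-v_t|^2,\\ |\Delta_{st}|^2-|\Delta_{ts}|^2&=(X_s-X_t)(\Delta_{st}+\Delta_{ts}).\end{aligned} \tag{7}$$

Call a line *isometric* if $\Delta_{st}+\Delta_{ts}=0$, and *level* if $X_s=X_t$.

We restrict $\xi$ to a smaller open ball $O$ with two properties. First, the entries of $\mathbf v$ are nonzero and distinct, as are those of $\mathbf w$, and all $a_{st}\ne0$. This is possible because our map is a diffeomorphism. Second, each of the following holds everywhere or nowhere on $O$: a given $X_k$ vanishes; a given line is changed, live, isometric or level; given vectors $z_s,z_t$ are parallel over $\mathbb C$.

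As above, the Jacobians at $\mathbf v$ and $\mathbf w$ have the same range. Thus $\boldsymbol\omega$ annihilates both, which means that $\boldsymbol\Omega\mathbf v=\boldsymbol\Omega\mathbf w=0$, or

$$\sum_{t\in\mathcal N}\Omega_{kt}z_t=0\qquad(k\in\mathcal N). \tag{8}$$

Differentiating (6) in the real and imaginary parts of $a_{st}$ and applying $\boldsymbol\omega$ gives

$$\lambda_{st}\Delta_{st}+\lambda_{ts}\Delta_{ts}=0. \tag{9}$$

On a changed line, $(\Delta_{st},\Delta_{ts})\ne(0,0)$. Otherwise, (7) gives $|w_s-w_t|=|v_s-v_t|\ne0$. Then $\Delta_{st}=0$ gives $|w_s|=|v_s|$ and $w_s\bar w_t=v_s\bar v_t$, so the line is unchanged.

It follows that every nonzero solution $(\mu_{st},\mu_{ts})$ of

$$\mu_{st}\Delta_{st}+\mu_{ts}\Delta_{ts}=\langle\mu_{st}z_s-\mu_{ts}z_t,\ z_s-z_t\rangle=0 \tag{10}$$

on a changed line has two properties, the second by (7):

- **(E1)** $\mu_{st}=\mu_{ts}$ if and only if the line is isometric.
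- **(E2)** $|\mu_{st}|=|\mu_{ts}|$ if and only if the line is isometric or level.

### C. A dimension count

Let $\Gamma$ be a connected component of the graph formed by the live lines, with bus set $\mathcal N_1$ of size $n_1$. For $k\in\mathcal N_1$, let $\Lambda_k$ be the real span of the vectors $(\lambda_{kt}(\xi))_t$, $\xi\in O$, where $t$ runs over the neighbors of $k$ in $\Gamma$.

For every fixed $\mu_k=(\mu_{kt})_t\in\Lambda_k$,

$$\Re\sum_t\mu_{kt}(a_{kt}\Delta_{kt}+\eta_{kt}X_k)=0\quad\text{throughout }O. \tag{11}$$

To see this, combine the held power quantities at bus $k$ with the constant weights $\boldsymbol\omega(\xi')$, for any $\xi'\in O$, and apply (6). A line at $k$ outside $\Gamma$ contributes nothing, since it is unchanged or has zero weight. Taking spans gives (11).

Let $\Sigma$ be the set of tuples $z=(v_k,e^{\mathrm i\theta}w_k)_{k\in\mathcal N_1}$ with $\xi\in O$ and $\theta\in\mathbb R$. The phase affects neither $X$ nor $\Delta$, and we absorb it into $\mathbf w$. Define the semialgebraic set

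$$\mathcal T=\Big\{(z,\mu)\in\Sigma\times\prod_k\Lambda_k:\ (\mu_{st},\mu_{ts})\ne(0,0)\text{ and (10) holds on every line of }\Gamma\Big\}.$$

For $K\subseteq\mathcal N_1$, let $\mathcal T_K$ be its projection to $(z_k,\mu_k)_{k\in K}$. Define the *excess*

$$e(K)=\dim\mathcal T_K-\sum_{k\in K}(2+\dim\Lambda_k).$$

Clearly $e(\{k\})\le2$, and $e(\{k\})\le1$ if $X_k=0$.

**Lemma 2.** $e(\mathcal N_1)\ge1$.

*Proof.* Let $r$ be the rank of the real-linear map $\mu\mapsto(\mu_{st}\Delta_{st}+\mu_{ts}\Delta_{ts})_{\{s,t\}\in\Gamma}$ on $\prod_k\Lambda_k$. Shrink $O$ so that $r$ is constant. By analyticity, the spaces $\Lambda_k$ do not change.

For fixed $z$, the equations (11) confine $\mathbf a$ to an affine subspace of codimension $r$. The tuple $z$ also fixes $2n_1$ real coordinates of $\mathbf v$, and $(z,\xi)$ determines $e^{\mathrm i\theta}$. The fibers of $(\xi,e^{\mathrm i\theta})\mapsto z$ therefore have dimension at most $\dim O-2n_1-r$. Hence $\dim\Sigma\ge2n_1+1+r$.

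The fiber of $\mathcal T$ over $z$ is open in a space of dimension $\sum_k\dim\Lambda_k-r$, and it is nonempty by (9). Adding the dimensions proves the lemma. □

Call a line of $\Gamma$ *costly* if it is level, or if it is isometric and the values $\lambda_{st}(\xi)=\lambda_{ts}(\xi)$ span $\mathbb C$ over $\mathbb R$.

**Lemma 3.** *Let $\{s,t\}$ be a line of $\Gamma$ with $s\in K$ and $t\notin K$. Then $e(K\cup\{t\})\le e(K)$. The excess drops by at least one if this line is costly, or if two isometric lines of $\Gamma$ join $t$ to $K$. It drops by at least two if $z_s$ and $z_t$ are parallel.*

*Proof.* Fix a point of $\mathcal T_K$. We compare the dimension of the possible $(z_t,\mu_t)$ with $2+\dim\Lambda_t$.

Suppose that the line is not isometric, and fix $(v_t,\mu_t)$. With $d=w_s-w_t$, equation (10) reads

$$\mu_{ts}|d|^2+(\mu_{st}-\mu_{ts})w_s\bar d=\text{constant}.$$

The coefficient of $\bar d$ is nonzero by (E1). If $\mu_{ts}=0$, there is one solution. Otherwise, divide by $\mu_{ts}$. The imaginary and real parts then place $d$ on a straight line and a circle, so there are at most two solutions. This gives the bound $2+\dim\Lambda_t$. If the line is level, the condition $|\mu_{ts}|=|\mu_{st}|\ne0$ removes one dimension from $\mu_t$.

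Suppose that the line is isometric. For each $v_t$, the point $w_t$ lies on a circle centered at $w_s$. The condition $\mu_{ts}=\mu_{st}\ne0$ removes at least one dimension from $\mu_t$, which again gives $2+\dim\Lambda_t$. It removes two if the values of $\lambda_{ts}$ span $\mathbb C$. If the line is level, or if a second isometric line joins $t$ to $K$, then $w_t$ lies on a second circle with a different center. This also removes one more dimension.

Finally, suppose $z_t=\zeta z_s$. Then $\zeta\ne1$, and $X_s\ne0$ because the line is changed. Equation (10) becomes $\mu_{st}=\zeta\mu_{ts}$, so $\mu_{ts}\ne0$. Thus $\mu_t$ determines $z_t$, and the bound is $\dim\Lambda_t$. □

A *growth order* lists $\mathcal N_1$ so that each bus after the first has an earlier neighbor in $\Gamma$. By Lemmas 2 and 3, the excess drops by at most one in total along any growth order. It does not drop at all if the first bus has $X_k=0$.

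Any line can be used first, starting from either end. Any two lines lie in a spanning tree, along which we can grow. Therefore:

- **(G1)** The vectors $z_s,z_t$ are linearly independent over $\mathbb C$ on every line of $\Gamma$.
- **(G2)** $\Gamma$ has at most one costly line, and $X_k\ne0$ at both ends of such a line.

### D. Cycles

**Lemma 4.** *Every line on a cycle of $\Gamma$ is isometric.*

*Proof.* Suppose that a cycle with buses $K=\{1,\dots,\ell\}$, in this order, has only $n_0<\ell$ isometric lines. Put $\nu=\sum_{k\in K}\dim\Lambda_k$. Lemmas 2 and 3 give $e(K)\ge1$. We obtain a contradiction by proving

$$\dim\mathcal T_K\le2\ell+\nu. \tag{12}$$

The conditions $\mu_{st}=\mu_{ts}$ on the isometric lines of the cycle define a subspace $\Lambda'\subseteq\prod_{k\in K}\Lambda_k$. These lines form disjoint paths, and along a path each condition restricts a new bus. Hence $\dim\Lambda'\le\nu-n_0$.

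Inside $\mathbb C^{2\ell}\times\Lambda'$, the set $\mathcal T_K$ satisfies $2\ell-n_0$ real equations: $\Delta_{st}+\Delta_{ts}=0$ on the isometric lines of the cycle, and (10) on its other lines. The points where their differentials are independent form a set of dimension at most $2\ell+\nu$. It remains to bound the other points, which we call singular.

At a singular point there are multipliers $\gamma_{st}$, not all zero, with the following property. They are real on isometric lines and complex on the others. Put

$$g_{st}(\mathbf x)=\begin{cases}\gamma_{st}|x_s-x_t|^2&\text{on an isometric line},\\ \Re\big[\gamma_{st}(\mu_{st}x_s-\mu_{ts}x_t)\overline{(x_s-x_t)}\big]&\text{otherwise},\end{cases}$$

and let $g$ be the sum over the cycle. Then $g(\mathbf w)-g(\mathbf v)$ is stationary in $z$. The Hermitian matrix $\boldsymbol\Xi$ of $g$ therefore satisfies, with indices modulo $\ell$,

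$$\Xi_{k,k-1}z_{k-1}+\Xi_{kk}z_k+\Xi_{k,k+1}z_{k+1}=0. \tag{13}$$

*Step 1: every $\Xi_{k,k+1}$ is nonzero.* If one vanishes, then (13) and (G1) propagate zeros around the cycle, so $\boldsymbol\Xi=0$. Then $\gamma_{st}=0$ on isometric lines. Any other line with $\gamma_{st}\ne0$ has $\gamma_{st}\mu_{ts}=-\overline{\gamma_{st}\mu_{st}}$, and so is level by (E2). By (G2), exactly one multiplier is nonzero. On its line, $\Xi_{ss}=\Re(\gamma_{st}\mu_{st})=0$, which gives $\mu_{ts}=\mu_{st}$. This contradicts (E1).

*Step 2: the case $\ell=3$.* The nonzero matrix $\boldsymbol\Xi$ annihilates the independent vectors $\mathbf v|_K$ and $\mathbf w|_K$. It thus has complex rank one and is semidefinite. Since $g(\mathbf 1)=0$, its kernel contains $\mathbf 1$. Hence $w_k=b_1v_k+b_0$ on $K$, where $b_0,b_1$ are determined by $z_1,z_2$.

Put $\varrho=|b_1|^2-1$ and $b=b_0\bar b_1$. Some line is not isometric, so $\varrho\ne0$. Equation (10) becomes

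$$\mu_{st}(\varrho v_s+b)=\mu_{ts}(\varrho v_t+b).$$

If $\mu_{31}=\mu_{32}=0$, then $\mu_{13},\mu_{23}\ne0$, which forces $v_1=v_2=-b/\varrho$. This is impossible, so $z_1,z_2$ and $\mu$ determine $v_3$, and hence $z_3$. Since $e(\{1,2\})\le2$, the singular set has dimension at most $\dim\mathcal T_{\{1,2\}}+\dim\Lambda_3\le6+\nu$. This proves (12).

*Step 3: the case $\ell\ge4$.* Normalize $|\gamma_{12}|=1$, and count singular points together with their multipliers. The data $(z_1,z_2,\mu_1,\mu_2,\gamma_{12})$ range over a set of dimension at most $7+\dim\Lambda_1+\dim\Lambda_2$.

Let $2\le k<\ell$ and $t=k+1$. We claim that, given the data up to bus $k$, the triple $(z_t,\mu_t,\gamma_{kt})$ ranges over a set of dimension at most $\dim\Lambda_t$. The total is then at most $7+\nu<2\ell+\nu$, as required.

Let $F\in\mathbb C^2$ be twice the contribution of $g_{kt}$ to (13) at bus $k$. By (13), the earlier data determine $F$. Write $d=z_k-z_t$ and $\gamma=\gamma_{kt}$, which is nonzero by Step 1.

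On an isometric line, $F=2\gamma d$. The real number $\gamma$ determines $z_t$, and $\mu_{tk}=\mu_{kt}$ removes a dimension from $\mu_t$. The claim follows.

On any other line, fix $\mu_t$ and abbreviate

$$\mu=\mu_{kt},\quad\mu'=\mu_{tk},\quad\psi=\mu-\mu'\ne0,\quad p=\mu z_k-\mu'z_t .$$

Then $F=\gamma p+\overline{\gamma\mu}\,d$. With $\sigma=\gamma\mu'+\overline{\gamma\mu}=-2\Xi_{kt}\ne0$, we obtain

$$\sigma d=F-\gamma\psi z_k,\qquad\sigma p=\mu'F+\overline{\gamma\mu}\,\psi z_k. \tag{14}$$

Equation (10), which is $\langle p,d\rangle=0$, becomes a polynomial equation in $\bar\gamma$:

$$\mu'\langle F,F\rangle+\big[\bar\mu\psi\langle z_k,F\rangle-\mu'\bar\psi\langle F,z_k\rangle\big]\bar\gamma-\bar\mu|\psi|^2X_k\,\bar\gamma^2=0. \tag{15}$$

Whenever an admissible triple exists, this polynomial is nonzero. Indeed, $F$ and $z_k$ are independent by (14) and (G1), and there are two cases.

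- If $\langle F,z_k\rangle=0$, nondegeneracy gives $\langle F,F\rangle\ne0$ and $X_k\ne0$. Since $(\mu,\mu')\ne(0,0)$, the constant or the leading coefficient is nonzero.
- If $\langle F,z_k\rangle\ne0$ and the middle coefficient vanishes, then $|\mu|=|\mu'|\ne0$. The line is level by (E2), so $X_k\ne0$ by (G2). The leading coefficient is then nonzero.

Thus each $\mu_t$ allows at most two values of $\gamma$, and each value determines $z_t$ by (14). This proves the claim. □

### E. Proof of Proposition 1

*Every pendant line of $\Gamma$ is costly.* Let $k$ be a leaf of $\Gamma$ with neighbor $t$. In (8), every term other than $\Omega_{kt}z_t$ is a multiple of $z_k$. Indeed, the ends of an unchanged line have parallel vectors $z$, and a changed line that is not live has a zero entry in $\boldsymbol\Omega$. By (G1), $\Omega_{kt}=0$, that is,

$$a_{kt}\lambda_{tk}=-\overline{a_{kt}\lambda_{kt}}. \tag{16}$$

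By (E2), the line is level or isometric. In the latter case, $a_{kt}\lambda_{kt}$ is nonzero and purely imaginary. As $a_{kt}$ ranges over an open set, the values of $\lambda_{kt}$ span $\mathbb C$. The line is costly in both cases.

*Case 1: $\Gamma$ is a tree.* By (G2), it has only one pendant line. It is therefore a single line $\{s,t\}$, with $X_s,X_t\ne0$. All grid lines at $s$ and $t$ are then changed, and neither magnitude is held. Write $a=a_{st}$. Equations (5) and (8) give

$$\Re\big(\lambda_{st}(a+\eta_{st})\big)=\Re\big(\lambda_{ts}(a+\eta_{ts})\big)=0 .$$

The product of these two imaginary numbers is real. By (16), $a^2\lambda_{st}\lambda_{ts}$ is real and nonzero. Hence $(1+\eta_{st}/a)(1+\eta_{ts}/a)$ is real on an open set of values of $a$. A real-valued holomorphic function is constant, so $\eta_{st}=\eta_{ts}=0$.

Now $a\lambda_{st}$ and $a\lambda_{ts}$ are nonzero and imaginary, so $\Lambda_s=\Lambda_t=\mathbb C$. Equation (11) gives $\Delta_{st}=\Delta_{ts}=0$, which is impossible on a changed line.

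*Case 2: $\Gamma$ has a cycle.* Choose a shortest cycle, and start a growth order along it. If a bus has two earlier neighbors, the two connecting lines lie on a cycle. They are isometric by Lemma 4, so the excess drops.

This happens at the last bus of the chosen cycle, so no other step can drop the excess. Thus $\Gamma$ is this cycle with trees attached. A leaf would cause another drop, so $\Gamma$ is the cycle itself. Since the order can start with any line of the cycle, no line is costly.

In particular, no line is level, so some bus $k$ has $X_k\ne0$. Let $t,t'$ be its neighbors in $\Gamma$. The line $\{k,t\}$ is isometric and not costly. Hence $\lambda_{kt}=\lambda_{tk}$ is a nonzero real multiple of a constant $\lambda_t^0\ne0$ throughout $O$, and likewise for $t'$.

By (5), row $k$ of $\boldsymbol\Omega\mathbf v=0$ says that the two numbers

$$\Re(a_{ku}\lambda_u^0)(v_k-v_u)+\Re(\eta_{ku}\lambda_u^0)\,v_k,\qquad u\in\{t,t'\},$$

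are linearly dependent over $\mathbb R$ throughout $O$. However, their determinant is a nonzero polynomial in $\xi$. Up to sign, the coefficient of $\Re(a_{kt}\lambda_t^0)\Re(a_{kt'}\lambda_{t'}^0)$ in it is $\Im\big[(v_k-v_t)\overline{(v_k-v_{t'})}\big]$. This contradiction proves Proposition 1, and with it Theorem 1. □

## Appendix B: Proof of Theorem 2 and Corollary 1

### A. Proof of Theorem 2

We first show that $\mathbf J_j$ does not vanish on $\mathcal U$. Consider the connected group that multiplies each coordinate in $\mathcal B$ by a nonzero complex number and rotates each other zone. The tangent space to the orbit of $\mathbf v$ is $\mathcal U$, and $\tilde{\mathbf v}$ lies in the closure of this orbit.

The derivatives of $f_j$ along the standard generators of the group are polynomials in the state and in $\mathbf a$. Only finitely many such polynomials arise over all choices of $\mathcal B$ and of the zones. Generically, any of them that vanishes at $(\mathbf v,\mathbf a)$ vanishes identically. If $\mathbf J_j$ vanished on $\mathcal U$, then $f_j$ would be invariant under the group, giving $f_j(\tilde{\mathbf v})=f_j(\mathbf v)$.

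We may therefore choose $\mathbf u'\in\mathcal U$ with $\mathbf J_j\mathbf u'\ne0$. By Theorem 1, $\mathbf J_{\mathcal H}\mathbf u'=\sum_T\tau_T\boldsymbol\chi_T$ with real $\tau_T$, and each $\boldsymbol\chi_T$ equals $\mathbf J_{\mathcal H}\mathbf u_T$ for some $\mathbf u_T$. Then $\mathbf u_0=\mathbf u'-\sum_T\tau_T\mathbf u_T$ lies in $\ker\mathbf J_{\mathcal H}$.

The functional $\mathbf J_j$ is nonzero on $\mathbf u_0$ or on some $\mathbf u_T$. That vector is the required $\mathbf u$, with any pair $T$ in the first case. The support of $\mathbf J_{\mathcal M}\mathbf u$ lies in $(\mathcal M\setminus\mathcal H)\cup T$, so $\alpha_j^{\rm lin}\le\alpha_j+2$. Lemma 1 gives the other inequality. □

### B. Proof of Corollary 1

Minimizing (3) over $j$ gives the bounds on $D$. Two states that each fit all but $k$ readings differ in at most $2k$ readings, which proves uniqueness when $2k<D$. If $2k\ge D$, take another state that differs from $\mathbf v$ in $D$ readings, and replace $\lceil D/2\rceil$ of these readings by its values. Both states then fit all but $k$ readings.

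For the second statement, an attack that avoids $\mathcal P$ has $\mathcal P\subseteq\mathcal H$. If it alters $f_j$, the direction in Theorem 2 violates one of the row space conditions. □

## Appendix C: Proof of Theorem 3

### A. Lower bound

Let $\tilde{\mathbf v}$ change $f_j$. Let $\mathcal C$ be its set of changed lines, and let $\mathcal N(\mathcal C)$ be the set of their end buses. Some line $l\in\mathcal L_j$ belongs to $\mathcal C$.

Each bus of $\mathcal N(\mathcal C)$ has a real and a reactive *group*, consisting of its injection and its outgoing flows on changed lines. Call a group *complete* if all of its flows are held. Its injection is then held too.

The span in (2) is a direct sum over the groups. An incomplete group contributes its number of held members to the dimension, and a complete group contributes one less. Let $r$ be the total dimension and $h$ the number of complete groups. The number of falsified sensors is

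$$\mathrm{cost}=4|\mathcal C|+2|\mathcal N(\mathcal C)|+\beta-r-h.$$

By Theorem 1, $h\le r\le m+\beta-1$. If $h=r$, then each complete group lies at a bus that meets exactly one changed line.

Contract the zones, and choose a spanning tree of the resulting multigraph that contains $l$. Removing $l$ from this tree defines a bus set $U$ with $l\in\delta U\subseteq\mathcal C$. The other $m-2$ tree lines are not in $\delta U$. Therefore,

$$\begin{aligned}\mathrm{cost}\ge{}&\kappa(U)+(2m-\beta-6)\\&+2|\mathcal N(\mathcal C)\setminus\partial U|+(r-h)+2(m+\beta-1-r),\end{aligned} \tag{17}$$

and the three terms in the second row are nonnegative.

If $\beta=m$, then $m=n_b\ge5$. Otherwise, $\beta\le m-1$. It follows that $2m-\beta-6\ge-1$, and hence $\mathrm{cost}\ge\varphi(U)$, except possibly in the following cases.

*The cases $(m,\beta)=(2,0)$ and $(3,2)$.* Here $2m-\beta-6=-2$. If $\mathrm{cost}=\kappa(U)-2$, then $h=r\ge1$ and $\mathcal N(\mathcal C)=\partial U$. Some bus of $\partial U$ thus meets exactly one changed line, so $\epsilon(U)=1$. Hence $\mathrm{cost}\ge\varphi(U)$ in either event.

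*The case $(m,\beta)=(2,1)$.* Here $\mathcal B=\{k\}$, the cut $\delta U=\mathcal C$ consists of the lines at $k$, and $\epsilon(U)=1$. If $\mathrm{cost}<\varphi(U)$, then $\mathrm{cost}=\kappa(U)-3$ and $h=r=2$.

Rotate $\tilde{\mathbf v}$ so that it equals $\mathbf v$ away from $k$. If $k$ is not a leaf, both complete groups lie at neighbors of $k$. Two of the functions $\Re(a_{tk}v_t\bar x)$ and $\Im(a_{tk}v_t\bar x)$ then take equal values at $x=v_k$ and $x=\tilde v_k$. Generically, any two of these real-linear functions are independent. Thus $\tilde v_k=v_k$, a contradiction. Hence $l$ is pendant and the cost is $5$.

Since $\varphi(U)\ge6$ for every nonempty cut, this proves both lower bounds on $\alpha_j$.

### B. Optimal attacks

Assume that $j$ measures real power. For reactive power, interchange $p$ and $q$.

Let $U$ minimize (4). Every cut is a disjoint union of minimal cuts, and passing to a smaller cut lowers $\kappa$ by at least four. Hence $\delta U$ is minimal, and both of its sides are connected.

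Choose $\{s,t\}\in\delta U$, with $s$ meeting exactly one cut line if $\epsilon(U)=1$. When $U$ is rotated by $\theta$, the flow $q_{st}$ is a constant plus a sinusoid in $\theta$. Generically, $\theta=0$ is not a critical point, so a second angle gives the same value. At that angle $q_{st}$ is held, and so is $q_s$ if $\epsilon(U)=1$. The cost is at most $\varphi(U)$.

This state has $(m,\beta)=(2,0)$, so $r\le1$. A reactive group already contributes one dimension. No member of a real group is held, and therefore $f_j$ changes.

Next, let $\{k,t\}\in\mathcal L_j$ be pendant with leaf $k$, and vary only the voltage at $k$. Holding $q_{kt}$ confines this voltage to a circle. Holding $q_{tk}$ confines it to a straight line with direction $a_{kt}v_t$. The derivative of $q_{kt}$ at $v_k$ in this direction is

$$2\,\Im(a_{kt}+\eta_{kt})\,\Re\big(v_k\overline{a_{kt}v_t}\big)-\Im(a_{kt}^2)\,|v_t|^2,$$

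which is generically nonzero. The straight line therefore meets the circle at a second point. There, only $p_{kt},p_{tk},p_k,p_t$ and $|v_k|^2$ can change. Since $r\le2$ and the reactive groups contribute two dimensions, $f_j$ changes. Hence $\alpha_j=5$.

### C. The linearized index and the algorithm

In the pendant case, Theorem 2 gives $\alpha_j^{\rm lin}\le7$. For the reverse inequality, let $\mathbf J_j\mathbf u\ne0$, and let $\mathcal H$ be the set of quantities whose derivative along $\mathbf u$ vanishes. A point $\tilde{\mathbf v}\ne\mathbf v$ close to $\mathbf v$ on the curve of Lemma 1 has held set exactly $\mathcal H$. Its cost is thus $\|\mathbf J_{\mathcal Q}\mathbf u\|_0$.

The independent vectors $\mathbf u$ and $\mathrm i\mathbf v$ lie in $\ker\mathbf J_{\mathcal H}\subseteq\mathcal U$, so $r\le m+\beta-2$. Inequality (17) now gives a cost of at least $8-3+2=7$.

Finally, $\kappa$ is the cut function of a hypergraph in which each line has weight four and each closed bus neighborhood has weight two. One maximum flow computation minimizes it with prescribed buses on each side [17]; see also [4].

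For each $l\in\mathcal L_j$, first minimize $\kappa-1$ with the ends of $l$ separated. Then, for each oriented line $(s,t)$, force $t$ out of $U$, and force $s$ and its other neighbors into $U$. Minimize $\kappa-2$ for both ways of separating the ends of $l$, discarding inconsistent prescriptions. Up to complementation, these $4n_l$ problems cover exactly the cuts through $l$ with $\epsilon(U)=1$. The least value found is therefore (4). □
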